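# SHRINKING PROJECTION METHODS WITH COEFFICIENTS TENDING TO ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the coefficients $\alpha_n$ of the shrinking projection method may tend to $1$. The setting is a Hilbert space, with maximal monotone operators that have a common zero and a fixed resolvent parameter for each operator. For one operator, convergence to the nearest zero is guaranteed if and only if $\sum(1-\alpha_n)=\infty$. For a countable family, the same condition imposed on each operator is exact in dimension at most three, but it is insufficient from dimension four on. In those dimensions, if the operators may be used in arbitrary order, the exact condition is expressed by the Beurling–Carleson entropy. If the $k$-th use of an operator has coefficient $1-\tau_k$ with $\{\tau_k\}$ nonincreasing, this condition becomes $\sum\tau_k/\log(k+1)=\infty$. We apply the results to systems of equilibrium problems.

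*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

*Keywords:* Monotone operator, nonexpansive mapping, shrinking projection method, divergent series condition, Beurling–Carleson entropy.

## 1. Introduction

Let $H\ne\{0\}$ be a real Hilbert space and $\{A_j:j\in I\}$ a countable family of maximal monotone operators on $H$. For $\rho_j>0$, the resolvent $T_j=(\mathrm{Id}+\rho_jA_j)^{-1}$ is nonexpansive, and its fixed point set $F(T_j)$ equals $A_j^{-1}0$. The common zero problem is thus a common fixed point problem.

More generally, let $\{T_j:j\in I\}$ be nonexpansive mappings of a closed convex set $C\subset H$ into itself with $Z=\bigcap_jF(T_j)\neq\emptyset$. Given $x\in H$, $\{\alpha_n\}\subset[0,1]$, and $i:\mathbb N\to I$, the shrinking projection method starts from $x_1\in C$ and $C_1=C$, and sets

$$
\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)T_{i(n)}x_n,\\
C_{n+1}&=\{u\in C_n:\|u-y_n\|\le\|u-x_n\|\},\\
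x_{n+1}&=P_{C_{n+1}}x,
\end{aligned}\tag{1.1}
$$

where $P$ denotes the metric projection. It originates in the following result.

**Theorem 1.1** (Takahashi–Takeuchi–Kubota [13]). *Suppose that the family consists of one mapping and that $\sup_n\alpha_n<1$. Then $\{x_n\}$ converges strongly to $P_Zx$.*

Kimura and Takahashi [10] weakened the assumption to $\liminf_n\alpha_n<1$. Kimura then showed that a countable family needs nothing more than this assumption for each of its members.

**Theorem 1.2** (Kimura [9]). *Let $C=H$ and let the $T_j$ be resolvents. Suppose that for each $j\in I$ there is a subsequence $\{n_k\}$ with $i(n_k)=j$ and $\lim_k\alpha_{n_k}<1$. Then $\{x_n\}$ converges strongly to $P_Zx$.*

The theorem in [9] also covers a class of Banach spaces and variable resolvent parameters. For a recent scheme for countable families with constant coefficients, see Uba [14].

These results do not allow $\alpha_n\to1$. Something can be said in that case from the estimate $\sum\|x_{n+1}-x_n\|^2<\infty$, which is standard for methods of Haugazeau type [1]. It shows at once that $\sum_{i(n)=j}(1-\alpha_n)^2=\infty$ for each $j$ is sufficient. We know of no weaker published condition.

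We ask what the exact condition is, and whether it still passes unchanged from one operator to a family, as it does in Theorem 1.2. The answers are as follows.

- For one mapping, the exact condition is $\sum(1-\alpha_n)=\infty$ (Theorem 3.1).
- For a family used in arbitrary order with $\dim H\ge4$, the exact condition is a strictly stronger entropy condition (Theorems 3.2 and 3.3).
- For a family with $\dim H\le3$, divergence of the series for each mapping is again exact (Theorem 3.4).

For instance, the coefficient $1-1/k$ at the $k$-th use of each operator always gives convergence to $P_Zx$. The coefficient $1-1/((k+1)\log(k+1))$ does so for one operator. In $\mathbb R^4$, it can fail for a linear operator once we insert steps of a second operator, although these steps only shrink the sets further.

The entropy in question is that of Carleson [4], and our condition has the form used by Korenblum [11] in function theory. Lemmas 2.4 and 2.5 are variants of Young's estimate for Stieltjes sums and of the lacunary examples at its critical exponent [15]. Related curves occur in the Heisenberg group [12]. We also borrow the gradual imposition of a constraint from dual active set methods [7], and the use of convex functions with prescribed sublevel sets from [3, 8].

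## 2. Preliminaries

For standard facts on resolvents, Moreau envelopes, and Lagrange multipliers, see [2]. We assume throughout that $i$ takes each value infinitely often. If $n_1<n_2<\cdots$ are the indices with $i(n)=j$, we write

$$\tau^j_k=1-\alpha_{n_k}.$$

For a nonexpansive mapping $T$, the mapping $\mathrm{Id}-T$ is monotone and $2$-Lipschitz.

**Lemma 2.1.** *In* (1.1), *let $a_n=x_n-T_{i(n)}x_n$. If $\alpha_n=1$, then $C_{n+1}=C_n$. Otherwise*

$$C_{n+1}=\{u\in C_n:\langle a_n,x_n-u\rangle\ge(1-\alpha_n)\|a_n\|^2/2\}.\tag{2.1}$$

*Moreover, $\langle a_n,x_n-z\rangle\ge\|a_n\|^2/2$ for $z\in Z$, and*

$$\|x_m-x_n\|^2\le\|x_m-x\|^2-\|x_n-x\|^2\qquad(2\le n\le m).\tag{2.2}$$

*The sequence $\{x_n\}$ converges strongly to a point $x_\infty$, and $x_\infty=P_Zx$ whenever $x_\infty\in Z$.*

*Proof.* Expanding the squares in (1.1) and in $\|T_{i(n)}x_n-z\|\le\|x_n-z\|$ gives the assertions about $a_n$. Hence $Z\subset C_n$ for all $n$. Since $x_m\in C_n$, we have $\langle x_m-x_n,x_n-x\rangle\ge0$, which is (2.2). The rest follows from $\|x_n-x\|\le\|P_Zx-x\|$ for $n\ge2$. □

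**Example 2.2.** Suppose that $\sum_k\tau^j_k<\infty$ for some $j$. Let $T_j=\mathrm{Id}/2$ and let all other mappings be $\mathrm{Id}$. These are resolvents, and $Z=\{0\}$. If $x_1=x\ne0$, then (2.1) gives

$$x_\infty=\prod_k(1-\tau^j_k/4)\,x\neq0.$$

Thus divergence of each series $\sum_k\tau^j_k$ is necessary in every dimension and for every $i$.

Let $\kappa(t)=t\log(e/t)$ for $0<t\le1$, and $\kappa(0)=0$. This function is increasing, concave, and subadditive. We call a nonnegative sequence $\{\tau_k\}$ *entropy bounded* if there are $K>0$ and a nondecreasing sequence $\{r_k\}\subset[0,1]$ such that

$$\sum_{l=0}^{m-1}\tau_{k_l}\le K+K\sum_{l=0}^{m-1}\kappa(r_{k_{l+1}}-r_{k_l})\quad\text{whenever }k_0<\dots<k_m.\tag{2.3}$$

**Lemma 2.3.** *If $\{\tau_k\}$ is entropy bounded, then $\sum_k\tau_k/\log(k+1)<\infty$. The converse holds if $\{\tau_k\}$ is nonincreasing.*

*Proof.* Assume (2.3) and put $g_k=r_{k+1}-r_k$. We have $\kappa(g_k)\le g_k\log(ek^2)+\kappa(k^{-2})$. Hence, for some $K'$ and all $N$,

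$$\sum_{k\le N}\tau_k\le K'\sum_{k\le N}\bigl(g_k\log(k+1)+k^{-3/2}\bigr).$$

By Abel summation, this remains true after both summands are divided by $\log(k+1)$. Since $\sum g_k\le1$, the first assertion follows.

Conversely, choose $c>0$ such that the numbers $g_k=c\tau_k/\log(k+1)$ have sum at most $1$, and put $r_k=\sum_{l<k}g_l$. Monotonicity gives $g_k\le1/k$. Thus $\kappa(r_l-r_k)\ge\kappa(g_k)\ge c\tau_k$ for $l>k$, and (2.3) holds. □

**Lemma 2.4.** *Let $0\le r_0<\dots<r_m\le1$ and let $z_k,a_k\in H$ satisfy $\|z_k-z_l\|^2\le L(r_l-r_k)$ and $\|a_k-a_l\|\le2\|z_k-z_l\|$ for $k<l$. Put $G(k,l)=\langle a_k,z_k-z_l\rangle$. Then*

$$\sum_{k=0}^{m-1}G(k,k+1)\le G(0,m)+4L\sum_{k=0}^{m-1}\kappa(r_{k+1}-r_k).$$

*Proof.* For $p\le l\le q$, we have

$$G(p,l)+G(l,q)-G(p,q)=\langle a_l-a_p,z_l-z_q\rangle\le L(r_q-r_p).$$

Call $r_q-r_p$ the length of the block $[p,q]$. If $p<q$, choose $l$ such that $[r_l,r_{l+1}]$ contains $(r_p+r_q)/2$, and split the block into $[p,l]$, $[l,l+1]$, and $[l+1,q]$. This increases the sum of the values of $G$ by at most $2L(r_q-r_p)$, and each outer block has at most half the original length.

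Start from $[0,m]$ and repeat the splitting on the outer blocks. A gap of length $g$ lies in at most $1+\log_2(1/g)\le2\log(e/g)$ of the blocks that are split. Adding the increases proves the lemma. □

**Lemma 2.5.** *There are $1/2$-Hölder functions $W:[0,1]\to\mathbb C$ and $g:[0,1]\to\mathbb R$ such that*

$$g(r')-g(r)-\operatorname{Im}\bigl(\overline{W(r)}W(r')\bigr)\ge\kappa(r'-r)/10\qquad(r\le r').$$

*Proof.* For $j\ge0$, put $W_j(r)=10^{-j}\exp(-\mathrm i\,100^jr)$, and define

$$W=\sum_jW_j,\qquad g(r)=3r+\sum_l\operatorname{Im}\Bigl(W_l(r)\sum_{j<l}\overline{W_j(r)}\Bigr).$$

In both series, the $l$-th term is $O(10^{-l})$ and has derivative $O(10^l)$. Hence both functions are $1/2$-Hölder.

Let $h=r'-r>0$. The left side of the asserted inequality equals

$$3h+\sum_j100^{-j}\sin(100^jh)+\sum_{j<l}\operatorname{Im}\Bigl(\overline{(W_j(r')-W_j(r))}\,(W_l(r')+W_l(r))\Bigr),$$

which is at least

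$$3h+\sum_j100^{-j}\Bigl(\sin(100^jh)-\tfrac29\min\{100^jh,2\}\Bigr).$$

There are at least $\frac15\log(1/h)$ indices with $100^jh\le1$, and each contributes at least $h/2$. The other indices together contribute at least $-2h$. □

## 3. The main results

We begin with one mapping. Here the Lagrange multipliers of the projections make the iterates slightly more regular than (2.2) alone implies, and this removes the logarithm in Lemma 2.4.

**Theorem 3.1.** *Let $\{\alpha_n\}\subset[0,1]$ and consider* (1.1) *with a single mapping $T$. The following are equivalent:*

(i) *$\sum_n(1-\alpha_n)=\infty$;*

(ii) *$\{x_n\}$ converges strongly to $P_{F(T)}x$ for every closed convex $C$, every nonexpansive $T:C\to C$ with a fixed point, and all $x\in H$, $x_1\in C$;*

(iii) *the same holds whenever $C=H$ and $T$ is a resolvent of a maximal monotone operator having a zero.*

*Proof.* Clearly (ii) implies (iii), and Example 2.2 shows that (iii) implies (i).

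Assume (i). After a translation, $x=0$. Put $B=\mathrm{Id}-T$, fix $z\in F(T)$, and suppose that $Bx_\infty\ne0$. Let $a_n=Bx_n$ and $c_n=(1-\alpha_n)\|a_n\|^2/2$. Then $\sum c_n=\infty$, while $c_n\le\|a_n\|\|x_n-x_{n+1}\|\to0$.

Delete finitely many initial iterations and all iterations with $\alpha_n=1$, and renumber. By Lemma 2.1, we may then assume that there is $\gamma>0$ such that, for all $n\ge1$,

$$x_n=P_{C_n}0,\qquad c_n>0,\qquad\langle a_n,x_n-z\rangle\ge c_n+\gamma.\tag{3.1}$$

The set $C_1$ is now some closed convex subset of $C$ containing $z$. We shall reach a contradiction by proving $\sum c_n<\infty$.

*Step 1: interpolation and multipliers.* The numbers $r_n=\|x_n\|^2$ increase strictly to $r_\infty=\|x_\infty\|^2$. Let $J_n=\,]r_n,r_{n+1}]$ and $\ell_n=r_{n+1}-r_n$. The function

$$c\mapsto\min\{\|u\|^2:u\in C_n,\ \langle a_n,x_n-u\rangle\ge c\}$$

is convex and finite for $c\le c_n+\gamma$. It equals $r_n$ at $0$ and exceeds $r_n$ for $c>0$. Hence it is an increasing homeomorphism of $[0,c_n]$ onto $[r_n,r_{n+1}]$. For $r\in J_n$, let $c(r)$ be the value of its inverse, and put

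$$D(r)=\{u\in C_n:\langle a_n,x_n-u\rangle\ge c(r)\},\qquad X(r)=P_{D(r)}0.$$

Then $\|X(r)\|^2=r$. Since $X(r)\ne x_n$, we also have $\langle a_n,x_n-X(r)\rangle=c(r)$. The sets $D(r)$ decrease, so

$$\|X(r')-X(r)\|^2\le r'-r\quad(r\le r'),\qquad\|X(r)-x_m\|^2\le r-r_m\quad(r_m<r).$$

The set $D(r)$ is cut out of $C_1$ by $n$ affine constraints, all of which $z$ satisfies strictly. Hence there are multipliers $\mu_1(r),\dots,\mu_n(r)\ge0$, vanishing for the constraints that are inactive at $X(r)$, such that

$$\Bigl\langle X(r)+\sum_m\mu_m(r)a_m,\ u-X(r)\Bigr\rangle\ge0\qquad(u\in C_1).\tag{3.2}$$

Taking $u=z$ and using (3.1), we obtain

$$\sum_m\mu_m(r)\le M:=\|z\|^2/\gamma.$$

Over each $J_n$, the admissible pairs $(r,\mu)$ form a relatively closed set with compact sections. We may therefore choose the multipliers to be Borel functions of $r$.

*Step 2: a square function estimate.* Let $r_*$ be the midpoint of $J_1$, and let $h$ range over the numbers $2^{-k}\ell_1$, $k\ge2$. Put

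$$\Delta_h(r)=X(r)-X(r+h),\qquad V(h)=\frac1h\int_{r_*}^{r_\infty-h}\|\Delta_h(r)\|^2\,dr.$$

We claim that

$$\sum_hV(h)<\infty.\tag{3.3}$$

Fix $h$. For $r_*\le r<r_\infty$, call $m$ *recent at $r$* if $J_m$ meets $]r-h,r]$. Apply (3.2) with $u=X(r-h)$. This point satisfies all the constraints of $D(r)$ that are not recent, so

$$\frac{h+\|\Delta_h(r-h)\|^2}{2}\le\sum_{m\text{ recent}}\mu_m(r)\langle a_m,\Delta_h(r-h)\rangle.\tag{3.4}$$

In particular, the recent multipliers do not all vanish. Define

$$\lambda(r)=\Bigl(\sum_{m\text{ recent}}\mu_m(r)\Bigr)^{-1}\ge\frac1M,\qquad\bar a(r)=\lambda(r)\sum_{m\text{ recent}}\mu_m(r)a_m.$$

Now let $r+h<r_\infty$, and write $\Delta=\Delta_h(r)$. Apply (3.2) with $u=X(r+h)$, which satisfies all the constraints of $D(r)$, and apply (3.4) at $r+h$. We obtain

$$2\langle\bar a(r),\Delta\rangle\le\lambda(r)(h-\|\Delta\|^2),\qquad2\langle\bar a(r+h),\Delta\rangle\ge\lambda(r+h)(h+\|\Delta\|^2).$$

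With $E=2\langle\bar a(r+h)-\bar a(r),\Delta\rangle$, subtraction gives

$$(\lambda(r)+\lambda(r+h))\|\Delta\|^2\le h(\lambda(r)-\lambda(r+h))+E.\tag{3.5}$$

We estimate $E$ by means of the functions

$$w_h(r)=\sum_{0<r-r_m\le2h}\mu_m(r)(r-r_m),\qquad b_h(r)=\sum_{\substack{\ell_m>h\\ \operatorname{dist}(r,\{r_m,r_{m+1}\})\le h}}\sqrt{\ell_mh}.$$

Summing geometric series, we have

$$\sum_h\frac{w_h(r)}h\le4M,\qquad\sum_h\frac1h\int b_h(r)\,dr\le4\sum_m\sum_{h<\ell_m}\sqrt{\ell_mh}\le14\sum_m\ell_m<\infty.\tag{3.6}$$

There are three cases.

(a) *Only one interval $J_m$ meets $]r-h,r+h]$.* Then $\bar a(r)=\bar a(r+h)$, and $E=0$.

(b) *Several intervals meet it, and all have length at most $h$.* Then every $m$ recent at $r$ satisfies $r-r_m\le2h$. The Cauchy–Schwarz inequality gives

$$\|\bar a(r)-BX(r)\|\le2\sqrt{\lambda(r)w_h(r)},$$

and the same holds at $r+h$. Monotonicity gives $\langle BX(r+h)-BX(r),\Delta\rangle\le0$. Therefore

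$$E\le\tfrac12(\lambda(r)+\lambda(r+h))\|\Delta\|^2+8w_h(r)+8w_h(r+h).$$

(c) *Several intervals meet it, and the longest has length $\ell>h$.* That interval has an endpoint within $h$ of $r$. The left endpoints of all these intervals differ by at most $3\ell$, so the corresponding vectors $a_m$ differ by at most $2\sqrt{3\ell}$. Hence $E\le4\sqrt{3\ell h}\le7b_h(r)$.

In each case, (3.5) yields

$$M^{-1}\|\Delta_h(r)\|^2\le h(\lambda(r)-\lambda(r+h))+8w_h(r)+8w_h(r+h)+7b_h(r).\tag{3.7}$$

For $\theta\in[r_*,r_*+h[\,\subset J_1$, inequality (3.2) with $u=x_1$ gives $(\theta-r_1)/2\le\mu_1(\theta)c_1$. Thus $\lambda(\theta)\le4c_1/\ell_1$. Sum (3.7) over those $r=\theta,\theta+h,\dots$ with $r+h<r_\infty$, and then integrate in $\theta$. The terms containing $\lambda$ telescope, and we get

$$\frac{V(h)}M\le\frac{4c_1h}{\ell_1}+\frac1h\int_{r_*}^{r_\infty}(16w_h(r)+7b_h(r))\,dr.$$

Now (3.3) follows from (3.6).

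*Step 3: summation of the $c_n$.* For $r\in J_n$, put $a(r)=a_n$, and define

$$S(h)=\frac1h\int_{r_*}^{r_\infty-h}\langle a(r),\Delta_h(r)\rangle\,dr.$$

The integrand is nonnegative, since $X(r+h)\in D(r)$. It equals $c(r+h)-c(r)$ when $r$ and $r+h$ lie in the same $J_n$. Hence

$$\sum_{n\ge2}c_n\le\liminf_{h\to0}S(h).\tag{3.8}$$

From $\Delta_{2h}(r)=\Delta_h(r)+\Delta_h(r+h)$ and $\|\Delta_h\|\le\sqrt h$, we obtain

$$S(h)-S(2h)\le\sqrt h\,\sup_n\|a_n\|+\frac1{2h}\int_{r_*}^{r_\infty-2h}\|a(r)-a(r+h)\|\,\|\Delta_h(r+h)\|\,dr.\tag{3.9}$$

The last integrand vanishes in case (a) and is at most $4b_h(r)$ in case (c). For $r\in J_n$, let $e_h(r)=\ell_n$ if $\ell_n\le h$, and $e_h(r)=0$ otherwise. In case (b),

$$\|a(r)-a(r+h)\|\le2\Bigl(\|\Delta_h(r)\|+\sqrt{e_h(r)}+\sqrt{e_h(r+h)}\Bigr),$$

so the integrand is at most

$$\|\Delta_h(r)\|^2+3\|\Delta_h(r+h)\|^2+e_h(r)+e_h(r+h).$$

Since $\sum_he_h(r)/h\le2$, it follows from (3.3) and (3.6) that the right side of (3.9) is summable over $h$. Thus $S(h)$ is bounded, and (3.8) gives $\sum c_n<\infty$.

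This contradiction shows that $x_\infty\in F(T)$, and Lemma 2.1 gives (ii). □

For a family, the multipliers may belong to the constraints of other mappings, and Step 2 is no longer available. The next two theorems give the condition that takes the place of (i).

**Theorem 3.2.** *Let $\{x_n\}$ be generated by* (1.1) *for a countable family of nonexpansive mappings with $Z\ne\emptyset$. If $\{\tau^j_k\}_k$ is not entropy bounded, then $x_\infty\in F(T_j)$. If this holds for every $j\in I$, then $\{x_n\}$ converges strongly to $P_Zx$. In particular, it suffices that*

$$\sum_{k=1}^\infty\frac{\tau^j_k}{\log(k+1)}=\infty\qquad\text{for every }j\in I.$$

*Proof.* Suppose that $x_\infty\notin F(T_j)$. Let $z_k=x_{n_k}$ be the iterate at the $k$-th use of $T_j$, and put $a_k=z_k-T_jz_k$ and $\tau_k=\tau_k^j$. There are $k_*\ge2$ and $\gamma>0$ such that $\|a_k\|^2\ge2\gamma$ for $k\ge k_*$. By (2.1),

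$$G(k,l):=\langle a_k,z_k-z_l\rangle\ge\gamma\tau_k\qquad\text{if }l>k\ge k_*\text{ and }\tau_k>0.\tag{3.10}$$

Let $L=1+\|x_\infty-x\|^2$. Put $r_k=\|z_k-x\|^2/L$ for $k\ge k_*$, and $r_k=0$ otherwise.

Given $k_0<\dots<k_m$, delete each $k_l$, $l<m$, with $k_l<k_*$ or $\tau_{k_l}=0$. This lowers the left side of (2.3) by at most $k_*$, and it does not raise the right side because $\kappa$ is subadditive. For the remaining indices, (2.2), (3.10), and Lemma 2.4 give

$$\gamma\sum_l\tau_{k_l}\le\sup_{k,k'}|G(k,k')|+4L\sum_l\kappa(r_{k_{l+1}}-r_{k_l}).$$

Hence $\{\tau_k\}$ is entropy bounded. The other assertions follow from Lemmas 2.1 and 2.3. □

**Theorem 3.3.** *Let $\dim H\ge4$ and let $\{\tau_k\}\subset[0,1]$ be entropy bounded. Then there are a Lipschitz convex function $\varphi$ on $H$, a bounded linear monotone operator $A_2$, and a mapping $i:\mathbb N\to\{1,2\}$ taking both values infinitely often, with the following properties.*

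(i) *The maximal monotone operators $A_1=\partial\varphi$ and $A_2$ have a common zero.*

(ii) *For $C=H$, $x_1=x=0$, $T_j=(\mathrm{Id}+A_j)^{-1}$, $\tau^1_k=1$, and $\tau^2_k=\tau_k$, the limit of* (1.1) *is not a zero of $A_2$.*

*Proof.* It suffices to treat $H=\mathbb R^4$, since both operators can be extended by zero on the orthogonal complement. By the quadratic variation of a sequence $\{u_k\}$, we mean the supremum of $\sum_l\|u_{k_{l+1}}-u_{k_l}\|^2$ over finite increasing sequences of indices.

*Step 1: the operator $A_2$.* The sequence $\tau'_k=\tau_k+2^{-k}$ satisfies (2.3) for some $K$ and $\{r_k\}$. Define

$$\sigma_k=\max\sum_{l=0}^{m-1}\bigl(\tau'_{k_l}-K\kappa(r_{k_{l+1}}-r_{k_l})\bigr),$$

where the maximum is over $m\ge0$ and $k_0<\dots<k_m=k$. Then

$$0\le\sigma_k\le K,\qquad\sigma_l-\sigma_k\ge\tau'_k-K\kappa(r_l-r_k)\quad(k<l).\tag{3.11}$$

The sequence $\{\sigma_k\}$ has finite quadratic variation. Indeed, any $N$ nonoverlapping increments can be completed to a string of at most $2N$ adjacent increments. Their sum is at most $K$. By (3.11) and concavity of $\kappa$, their negative parts have sum at most $K\log(2eN)$. Thus the $N$-th largest absolute increment along any increasing sequence of indices is at most $3K\log(2eN)/N$, which is square summable.

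Using Lemma 2.5, put

$$w_k=\sqrt{10K}\,W(r_k),\qquad s_k=\sigma_k+10Kg(r_k),\qquad t_k=(\Gamma-2s_k-|w_k|^2)^{1/2},$$

where the constant $\Gamma$ is so large that $t_k\ge2$ for all $k$. The sequence $z_k=(w_k,t_k)\in\mathbb C\times\mathbb R=\mathbb R^3$ has finite quadratic variation.

Let $Q(w,t)=((1+\mathrm i)w,t)$. Since $\|z_k\|^2=\Gamma-2s_k$, Lemma 2.5 and (3.11) give, for $l>k$,

$$\langle Qz_k,z_k-z_l\rangle=s_l-s_k+\tfrac12\|z_k-z_l\|^2-\operatorname{Im}(\overline{w_k}w_l)\ge\tau'_k.$$

Also $\langle Qz_k,z_k\rangle=\|z_k\|^2\ge\tau_k'$. Choose $\delta\in\,]0,1/2]$ such that $\delta\|Qz_k\|^2\le2$ for all $k$. Since $\tau'_k>\tau_k$ and $\{z_l\}$ is bounded, there are $\varepsilon_k>0$ such that

$$\langle Qz,z-z'\rangle\ge\frac{\delta\tau_k}2\|Qz\|^2\quad\text{if }\|z-z_k\|<\varepsilon_k\text{ and }z'\in\{0,z_{k+1},z_{k+2},\dots\}.\tag{3.12}$$

On $\mathbb R^3\times\mathbb R$, define $B(z,\xi)=(\delta Qz,0)$ and $T_2=\mathrm{Id}-B$. We have $\|B\|<1$ and $\langle Bu,u\rangle\ge\|Bu\|^2$ for all $u$. Hence $A_2=T_2^{-1}-\mathrm{Id}$ is a linear monotone operator with resolvent $T_2$, and $A_2^{-1}0=\{0\}\times\mathbb R$.

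*Step 2: the function $\varphi$.* Let $\{\zeta_m\}$ be the sequence $z_1,z_1,z_2,z_2,\dots$. Let $v_m$ be the quadratic variation of $\zeta_1,\dots,\zeta_m$ plus $1-2^{-m}$. Adjoin a last index $*$, with $\zeta_*=0$ and $v_*=\sup_mv_m+\sup_m\|\zeta_m\|^2$. Then $\{v_m\}$ is bounded and strictly increasing, and

$$\|\zeta_{m'}-\zeta_m\|^2\le v_{m'}-v_m\qquad(m<m'\le *).$$

Put $\xi_m=(\Lambda+2v_m-\|\zeta_m\|^2)^{1/2}$ and $p_m=(\zeta_m,\xi_m)$. The differences $\xi_{m'}^2-\xi_m^2$ are $O(\sqrt{v_{m'}-v_m})$ and do not depend on $\Lambda$. For a large constant $\Lambda$, we therefore have $|\xi_{m'}-\xi_m|^2\le v_{m'}-v_m$. It follows that

$$\|p_{m'}-p_m\|^2\le2(v_{m'}-v_m)=\|p_{m'}\|^2-\|p_m\|^2,$$

that is, $\langle p_{m'}-p_m,p_m\rangle\ge0$. Let $D_m$ be the closed convex hull of $\{p_{m'}:m\le m'\le*\}$. Then $p_m=P_{D_m}0$.

The points $p_m$ are distinct. Choose positive numbers $\eta_m\to0$ with $\eta_{2k}\le\varepsilon_k$ and $\eta_{2k-1}+\eta_{2k}\le\|p_{2k}-p_{2k-1}\|$. Next choose $1=\lambda_1>\lambda_2>\dots>0$ recursively so that $\theta_m=\lambda_{m+1}\operatorname{diam}D_1$ satisfies

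$$2\|p_m\|\bigl(\sqrt{2\theta_m}+\theta_m/\lambda_m\bigr)<\eta_m^2.\tag{3.13}$$

Define

$$\varphi(u)=\sup_{m\in\mathbb N}\lambda_m\operatorname{dist}(u,D_m).$$

This function is convex, nonnegative, and $1$-Lipschitz, and $\varphi\le\theta_m$ on $D_m$. Since $\varphi(p_*)=0$ and $\zeta_*=0$, the point $p_*$ is a common zero of $A_1$ and $A_2$.

*Step 3: the mapping $i$.* We run (1.1) in stages $m=1,2,\dots$, keeping $D_m\subset C_n$ at the start of stage $m$. Let

$$\psi(u)=\varphi(T_1u)+\tfrac12\|u-T_1u\|^2.$$

In stage $m$, use $T_1$ with $\alpha_n=0$ as long as $\psi(x_n)\ge\theta_m$. These iterations preserve $D_m\subset C_n$. Indeed, since $x_n-T_1x_n\in\partial\varphi(T_1x_n)$, we have

$$\|u-x_n\|^2-\|u-T_1x_n\|^2\ge2(\psi(x_n)-\varphi(u))\ge0\qquad(u\in D_m).$$

There are only finitely many of them. Otherwise $\|x_n-T_1x_n\|\le2\|x_n-x_{n+1}\|\to0$ and

$$\varphi(T_1x_n)\le\langle x_n-T_1x_n,T_1x_n-p_*\rangle\to0,$$

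so that $\psi(x_n)\to0$.

Once $\psi(x_n)<\theta_m$, we have $\operatorname{dist}(x_n,D_m)\le\sqrt{2\theta_m}+\theta_m/\lambda_m$. Since $\|x_n\|\le\|p_m\|$ and $p_m=P_{D_m}0$, inequality (3.13) gives

$$\|x_n-p_m\|^2\le-2\langle x_n-p_m,p_m\rangle\le2\|p_m\|\operatorname{dist}(x_n,D_m)<\eta_m^2.$$

If $m$ is odd, the stage ends here. If $m=2k$, we end it by using $T_2$ once, with $\alpha_n=1-\tau_k$. By (2.1) and (3.12), the new set contains $D_{m+1}$.

Every even stage uses $T_1$ at least once, because the open balls of radii $\eta_{2k-1}$ and $\eta_{2k}$ about $p_{2k-1}$ and $p_{2k}$ are disjoint. Thus both operators are used infinitely often. Finally, $x_\infty=\lim_mp_m$, whose third real coordinate is $\lim_kt_k\ge2$. Hence $A_2x_\infty\ne0$. □

The mapping $i$ in Theorem 3.3 is part of the construction. We do not claim that the entropy condition is necessary for a prescribed order, such as the cyclic one.

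The next theorem shows that the dimension in Theorem 3.3 cannot be lowered, and that $A_2$ cannot be replaced by a subdifferential.

**Theorem 3.4.** *Let $\{x_n\}$ be generated by* (1.1) *for a countable family of nonexpansive mappings with $Z\ne\emptyset$, and let $j\in I$ satisfy $\sum_k\tau^j_k=\infty$. Suppose that $\dim H\le3$, or that $T_j$ is a resolvent of the subdifferential of a proper lower semicontinuous convex function. Then $x_\infty\in F(T_j)$. If these assumptions hold for every $j$, then $\{x_n\}$ converges strongly to $P_Zx$.*

*Proof.* Take $x=0$, put $B=\mathrm{Id}-T_j$, and suppose that $Bx_\infty\neq0$. We use $z_k$ and $G$ from the proof of Theorem 3.2, keeping only the indices $k\ge k_*$ with $\tau_k>0$ and renumbering. By (3.10), it suffices to prove $\sum_kG(k,k+1)<\infty$. For $k<l$, we have

$$R(k,l):=\|z_l\|^2-\|z_k\|^2\ge\|z_l-z_k\|^2>0.$$

In the subdifferential case, $B$ is the $1$-Lipschitz gradient of a Moreau envelope $\psi$. Then $G(k,k+1)\le\psi(z_k)-\psi(z_{k+1})+R(k,k+1)/2$, and the sum telescopes.

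Now let $\dim H\le3$. Since $\|z_k\|$ increases strictly, $x_\infty\ne0$. We may assume that all $z_k$ lie in the convex set $U=\{u\in C:\|u-x_\infty\|\le\|x_\infty\|/2\}$. The tangential part

$$\beta(u)=Bu-\frac{\langle Bu,u\rangle}{\|u\|^2}u$$

is bounded and Lipschitz on $U$. Write $\beta_k=\beta(z_k)$. All implied constants below are independent of the indices.

Since $0\le\langle z_k,z_l-z_k\rangle\le R(k,l)/2$, we have $\langle\beta_k,z_k-z_l\rangle=G(k,l)+O(R(k,l))$. For a large constant $K$, the quantity

$$\Phi(k,l)=\int_0^1\langle\beta(z_k+t(z_l-z_k)),z_k-z_l\rangle\,dt+KR(k,l)$$

therefore satisfies

$$G(k,l)+R(k,l)\le\Phi(k,l)\le\|\beta_k\|\sqrt{R(k,l)}+O(R(k,l)).\tag{3.14}$$

Let $k\le l\le m$ and $\beta_k\neq0$. Complete $z_k/\|z_k\|$ and $\beta_k/\|\beta_k\|$ to an orthonormal basis. By (3.14), the first two coordinates of $z_l-z_k$ are $O(\Phi(k,l)/\|\beta_k\|)$, and likewise for $z_m-z_k$. Since $\dim H\le3$, every $2\times2$ minor of these two vectors involves one of those coordinates. By Green's theorem, the circulation of a Lipschitz field around a triangle is at most a constant times its area. Hence

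$$\Phi(k,l)+\Phi(l,m)-\Phi(k,m)=O\Bigl(\frac{\sqrt{R(k,m)}}{\|\beta_k\|}\bigl(\Phi(k,l)+\Phi(k,m)\bigr)\Bigr).\tag{3.15}$$

Fix a small $\eta>0$. Given an index $p$, put $b=\|\beta_p\|$. Let $q$ be the first index after $p$ with $R(p,q)>\eta^2b^2$, with $q=\infty$ if there is none. If $b=0$, then $q=p+1$. For $p\le k<q$, we have $b/2\le\|\beta_k\|\le2b$, provided $\eta$ is small enough. For such $\eta$, (3.15) gives a constant $K_1$ with

$$\Phi(k,l)+\Phi(l,m)\le\bigl(1+K_1\sqrt{R(k,m)}/b\bigr)\Phi(k,m)\qquad(p\le k<l<m<q).$$

Split blocks into three as in Lemma 2.4. Since $2+8/\sqrt2<8$, induction on $m-k$ yields

$$\sum_{l=k}^{m-1}\Phi(l,l+1)\le\exp\bigl(8K_1\sqrt{R(k,m)}/b\bigr)\Phi(k,m)\qquad(p\le k<m<q).$$

By (3.14), the right side is $O(b^2)$. If $q=\infty$, the tail of the series is therefore finite. If $q<\infty$, we estimate $\Phi(q-1,q)$ by (3.14) as well, and obtain

$$\sum_{l=p}^{q-1}\Phi(l,l+1)=O(b^2+R(p,q))=O(R(p,q)).$$

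Restart from $q$ and add these bounds. We get $\sum_l\Phi(l,l+1)<\infty$, and (3.14) completes the proof. □

## 4. Application to a system of equilibrium problems

Let $D$ be a nonempty closed convex subset of $H$. For $f:D\times D\to\mathbb R$, put

$$EP(f)=\{u\in D:f(u,v)\ge0\text{ for all }v\in D\}.$$

We assume that, for all $u,v,w\in D$:

(E1) $f(u,u)=0$;

(E2) $f(u,v)+f(v,u)\le0$;

(E3) $f(u,\cdot)$ is convex and lower semicontinuous;

(E4) $\limsup_{t\downarrow0}f(tw+(1-t)u,v)\le f(u,v)$.

By [5, 6], for $\rho>0$ and $u\in H$ there is exactly one point $Tu\in D$ such that

$$f(Tu,v)+\frac1\rho\langle v-Tu,Tu-u\rangle\ge0\qquad(v\in D).$$

This resolvent $T$ is nonexpansive, and $F(T)=EP(f)$.

**Theorem 4.1.** *Let $\{f_j:j\in I\}$ be a countable family satisfying* (E1)–(E4), *with $Z=\bigcap_jEP(f_j)\ne\emptyset$. Let $T_j$ be the resolvent of $f_j$ for a fixed $\rho_j>0$, and generate $\{x_n\}$ by* (1.1) *with $C=H$. Then $\{x_n\}$ converges strongly to $P_Zx$ in each of the following cases:*

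(i) *none of the sequences $\{\tau^j_k\}_k$ is entropy bounded;*

(ii) *$\sum_k\tau^j_k=\infty$ for every $j$, and either $I$ is a singleton or $\dim H\le3$.*

*If $\dim H\ge4$ and $\{\tau_k\}\subset[0,1]$ is entropy bounded, then the conclusion fails for some system of two problems with a common solution and some $i$, with $x_1=x=0$, $\tau^1_k=1$, and $\tau^2_k=\tau_k$.*

*Proof.* Convergence follows from Theorems 3.1, 3.2, and 3.4. For the last assertion, take $\varphi$, $A_2$, and $i$ from Theorem 3.3. Let $D=H$, $\rho_1=\rho_2=1$, and

$$f_1(u,v)=\varphi(v)-\varphi(u),\qquad f_2(u,v)=\langle A_2u,v-u\rangle.$$

These functions satisfy (E1)–(E4), and their resolvents are those of $A_1$ and $A_2$. □
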